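\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\bzet}{\boldsymbol{\zeta}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\TV}{\mathrm{TV}}

\title{How far the condensed density of a noisy Hankel pencil is from a diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condensed density of the generalized eigenvalues of a Hankel pencil, built from an even number $n$ of samples in complex white Gaussian noise, is studied as a function of the noise level. Barone modelled it, for small noise, by diffusions whose equilibrium is the pure noise density. It is shown that for $n\ge4$ no such model can hold for all signals and noise levels. Suppose that a Markov operator, which may depend on the signal and amplifies densities on the Riemann sphere by at most a factor $M$, is used to pass from one noise level to a higher one. The least worst-case error in total variation is then at least $1-2/n$, and it tends to this value as $M\to\infty$. The cause is that noise can sharpen the density. Its maximum can grow in proportion to the noise variance and can reach its own $n/2$-th power. Up to constants depending on $n$, it can grow no faster and no further. For a generic tight cluster of $\ell\le n/2$ exponentials the maximum rises and falls $\ell-1$ times, with peaks at the nodes of Gaussian quadrature rules of lower order. For $n=2$ an exact diffusion equation is given.
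\end{abstract}

\section*{Introduction}

In the complex exponentials approximation problem one has to recover the nodes $\xi_j$ of a signal
\[
s_k=\sum_{j=1}^{\ell}c_j\xi_j^k,\qquad c_j,\xi_j\in\C,
\]
from $n=2p\ge2\ell$ samples $\bd_k=s_k+\sigma\bep_k$, $k=0,\dots,n-1$. Bold letters stand for random quantities, and the $\bep_k$ are independent standard circular complex Gaussian variables. Let
\[
\bU_0=[\bd_{i+k}]_{0\le i,k<p},\qquad \bU_1=[\bd_{i+k+1}]_{0\le i,k<p},\qquad \bP(z)=\det(\bU_1-z\bU_0).
\]
Almost surely $\bP$ has $p$ simple zeros $\bzet_1,\dots,\bzet_p$, the generalized eigenvalues of the pencil. Their condensed density \cite{ham} is defined by
\[
\int_B h_n(z,\sigma)\,dx\,dy=\frac1p\sum_{j=1}^p \mathrm{Prob}(\bzet_j\in B),\qquad z=x+iy,
\]
and its peaks are used as estimates of the nodes \cite{bar08,bar12}. For $s=0$ it does not depend on $\sigma$ and is denoted by $h_n(z,\infty)$.

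In \cite{bar} Barone splits $h_n$ into $p$ components and suggests that each of them diffuses, as $\sigma$ goes from $0$ to $\infty$, from a point mass to $h_n(\cdot,\infty)$. By a Laplace approximation for $\sigma\downarrow0$ he obtains equations of the form
\begin{equation}\label{pde}
\frac{\partial h}{\partial(\sigma^2)}=\mathrm{div}\left[\beta\,\nabla\frac{h}{h_n(\cdot,\infty)}\right],\qquad \beta>0 .
\end{equation}
He shows that the Csisz\'ar distances to $h_n(\cdot,\infty)$ decrease along their solutions, and uses the solutions as kernels in the estimator of Botev et al.\ \cite{botev}. The equation is derived for small noise, while the estimator is meant for close nodes and large noise. One may therefore ask whether a better coefficient $\beta$, or a more general Markov evolution, would follow the true density in that range.

Our purpose is to determine how much can be gained in this way. For $n=2$ a simple correction of $\beta$ makes (\ref{pde}) exact. For $n\ge4$ the true density can run against every diffusion: $p-1$ of the $p$ eigenvalues can become more concentrated, by an arbitrarily large factor, when the noise is increased. We find the largest possible speed and size of this effect, up to constants depending on $n$. We also find the exact limiting value $1-2/n$ of the worst-case error that it forces on Markov models of bounded amplification. The main tool is an estimate of the condensed density which, for fixed $n$, is uniform in the signal and in $\sigma$.

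Closed form approximations of the logarithmic potential of $h_n$ were proposed in \cite{bar08,bar12}; Theorem \ref{main}(i) is an approximation of this kind with a uniformly bounded error. For $\ell$ nodes at mutual distances of order $\delta$, the worst-case recovery error \cite{agy,bgy} and the accuracy of Prony's method \cite{kdb} are known when the noise is at most of order $\delta^{2\ell-1}$. Larger noise is explicitly left aside in \cite{agy}, and this is the range where our examples lie. Two ideas behind them come from elsewhere. On a generic Prony curve only one node at a time escapes to infinity \cite{gsy}, and eigenvalues of randomly perturbed nonnormal operators tend to gather at the boundary of the pseudospectrum \cite{dh,vog}. We know of no earlier result on the sharpening of the condensed density by noise.

Section 1 gives the uniform estimates, and Section 2 the sharp substitute for the maximum principle. Section 3 describes the condensed density of a cluster. Section 4 contains the results on diffusion models. The longer proofs are collected in the Appendix.

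\section{The potential and the height of the condensed density}

Unless otherwise stated, $s$ is an arbitrary vector of $\C^n$, and the positive constants $c,C$, as well as those implied by $\asymp$ and $O(1)$, depend only on $n$. We do not track this dependence.

We work on the Riemann sphere. Put $\jp z=(1+|z|^2)^{1/2}$, let $[z,y]=|z-y|/(\jp z\jp y)\le1$ be the chordal distance, and let $D(z,t)$ be the closed chordal disc. The uniform probability measure $dm=dx\,dy/(\pi\jp z^4)$ satisfies $m(D(z,t))=t^2$ for $t\le1$. Define
\[
f_\sigma(z)=\pi\jp z^4h_n(z,\sigma),\qquad \Lambda(\sigma)=\sup_z f_\sigma(z),\qquad N_\sigma(z,t)=p\int_{D(z,t)}f_\sigma\,dm .
\]
Thus $f_\sigma$ is the condensed density with respect to $m$, $\Lambda(\sigma)\ge1$ is its height, and $N_\sigma(z,t)$ is the expected number of eigenvalues in $D(z,t)$.

Polynomials in a variable $w$ are identified with their coefficient vectors, and $\|\cdot\|$ is the Euclidean norm. For $v\in\C^n$ let $H(v)=[v_{i+k}]_{0\le i<p,\,0\le k\le p}$, and let $L_v$ be the linear functional with $L_v(w^k)=v_k$. Then $b^TH(v)a=L_v(ab)$ whenever $\deg a\le p$ and $\deg b<p$. On the polynomials of degree at most $p$ we introduce the norm
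\[
\|a\|_\sigma^2=\|a\|^2+\sigma^{-2}\|H(s)a\|^2
\]
and the deterministic functions
\begin{align*}
K_\sigma(z)&=\max\{|a(z)|^2:\ \|a\|_\sigma\le1\}, & \kappa_\sigma(z)&=\jp z^{-2p}K_\sigma(z),\\
J_\sigma(z)&=\max\{|a'(z)|^2:\ \|a\|_\sigma\le1,\ a(z)=0\}, & W_\sigma(z)&=\jp z^4J_\sigma(z)/K_\sigma(z).
\end{align*}
These are classical objects. The function $1/K_\sigma$ is a regularized Capon spectrum \cite{capon} of the noiseless signal. The ratio $J_\sigma/K_\sigma=\partial\bar\partial\log K_\sigma$ is $\pi$ times the density of zeros of the Gaussian polynomial associated with $\|\cdot\|_\sigma$ \cite{ek}. Although $\bP$ is not Gaussian for $p>1$, they control its zeros.

\begin{theorem}\label{main}
For all $s\in\C^n$, $\sigma>0$ and $z\in\C$:
\begin{itemize}
\item[(i)] $\displaystyle \E\Big|\sum_{j=1}^p\log[z,\bzet_j]^2-\log\kappa_\sigma(z)\Big|\le C$;
\item[(ii)] $f_\sigma(z)\le C\,W_\sigma(z)$;
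\item[(iii)] if $t>0$ and $W_\sigma(z)\ge t^{-2}$, then $N_\sigma(z,Tt)\ge1-C/\log T$ for every $T\ge2$.
\end{itemize}
Moreover $c\le f_\infty\le C$.
\end{theorem}

Let $\chi^2(\sigma)=\int(f_\sigma/f_\infty-1)^2f_\infty\,dm$. This is the Csisz\'ar distance of \cite{bar} for the choice $\Psi(x)=(x-1)^2$.

\begin{corollary}\label{height}
$\Lambda(\sigma)\asymp\sup_zW_\sigma(z)\asymp1+\chi^2(\sigma)$.
\end{corollary}

\begin{proof}
We have $1+\chi^2(\sigma)\asymp\int f_\sigma^2\,dm\le\Lambda(\sigma)\le C\sup W_\sigma$. By (iii), every $z$ is the centre of a disc of measure at most $C/W_\sigma(z)$ on which $f_\sigma$ has mass at least $1/(2p)$. The Cauchy--Schwarz inequality then gives $\int f_\sigma^2\,dm\ge cW_\sigma(z)$.
\end{proof}

\section{The maximum principle}

If the condensed density were carried by a Markov evolution which fixes $f_\infty$, we would have $\Lambda(\sigma_2)\le C\Lambda(\sigma_1)$ for $\sigma_1<\sigma_2$. What holds instead is the following.

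\begin{theorem}\label{speed}
For all $s\in\C^n$ and $0<\sigma_1<\sigma_2$,
\begin{equation}\label{sp}
c\,\frac{\sigma_1^2}{\sigma_2^2}\,\Lambda(\sigma_1)\ \le\ \Lambda(\sigma_2)\ \le\ C\min\Big\{\frac{\sigma_2^2}{\sigma_1^2}\,\Lambda(\sigma_1),\ \Lambda(\sigma_1)^{p}\Big\}.
\end{equation}
If $p\ge2$, $0<\delta<1$, $\ell=p$, $c_j=1/p$ and $\xi_j=\delta e^{2\pi ij/p}$, then
\begin{equation}\label{polygon}
\Lambda(\sigma)\asymp\sigma^2\delta^{-4p}\qquad\text{for }\delta^{2p-1}\le\sigma\le\delta^p .
\end{equation}
\end{theorem}

In (\ref{polygon}) the height grows in proportion to $\sigma^2$, from order $\delta^{-2}$ to order $\delta^{-2p}$. Hence both upper bounds in (\ref{sp}) are attained at once. The lower bound is attained in Theorem \ref{cluster}. By Corollary \ref{height}, the same statements hold for $1+\chi^2$.

An informal calculation shows the mechanism. For two nodes $\pm\delta$ with amplitudes $1/2$, $n=4$ and $\delta^3\ll\sigma\ll\delta^2$, we have $\bP(z)\approx\delta^2z^2-\sigma\bep_3z-\delta^4$. The zeros are near $\sigma\bep_3/\delta^2$ and $-\delta^4/(\sigma\bep_3)$. As $\sigma$ grows, the first one leaves the cluster and the second one is driven to its midpoint.

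\section{The condensed density of a cluster}

The same effect occurs in a generic cluster, and it occurs repeatedly. Let $2\le\ell\le p$ and
\[
\xi_j=\xi_0+\delta x_j,\qquad j=1,\dots,\ell,\qquad 0<\delta<1 .
\]
Put $\mathcal L(q)=\sum_jc_jq(x_j)$. If $\det[\mathcal L(x^{i+k})]_{0\le i,k<r}\ne0$ for $r=1,\dots,\ell$, the bilinear form $\mathcal L(q_1q_2)$ has monic orthogonal polynomials $\pi_0,\dots,\pi_\ell$. They satisfy $\mathcal L(\pi_k^2)\ne0$ for $k<\ell$ and $\pi_\ell(x)=\prod_j(x-x_j)$. By the three-term recurrence, two consecutive ones have no common zero \cite[Ch.~I]{chi}.

We call the cluster \emph{regular} if these determinants are nonzero and the zeros of each $\pi_r$ are simple. The zeros $\eta_{r,1},\dots,\eta_{r,r}$ of $\pi_r$ are then the nodes of the $r$-point Gaussian quadrature rule for $\mathcal L$. Positive amplitudes and distinct collinear $x_j$ give a regular cluster, so regularity holds outside a proper algebraic set of parameters.

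In statements about regular clusters the constants may also depend on $\xi_0$, $c_j$ and $x_j$, but not on $\delta$ or $\sigma$. They are uniform on compact sets of regular parameters. For small $\delta$ this covers undamped nodes $e^{i(\phi+\delta t_j)}$ with distinct real $t_j$ and positive amplitudes.

\begin{theorem}\label{cluster}
Consider a regular cluster and let $\sigma=\delta^\tau$ with $1\le\tau\le2\ell$. Choose $r\in\{1,\dots,\ell\}$ such that $\theta=|\tau-2r|\le1$, and put $g_i=\xi_0+\delta\eta_{r,i}$. Then:
\begin{itemize}
\item[(i)] $\Lambda(\sigma)\asymp\delta^{-4+2\theta}$;
\item[(ii)] $N_\sigma(g_i,T\delta^{2-\theta})\ge1-C/\log T$ for $i=1,\dots,r$ and $T\ge2$;
\item[(iii)] if $\tau$ is fixed and is not an odd integer, the expected counting measure of the points $(\bzet_j-\xi_0)/\delta$ converges vaguely on $\C$, as $\delta\to0$, to the sum of the unit masses at the zeros of $\pi_r$.
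\end{itemize}
\end{theorem}

On logarithmic axes the graph of $\Lambda$ is therefore a sawtooth, with values of order $\delta^{-2}$ at the odd powers of $\delta$ and of order $\delta^{-4}$ at the even powers. In particular, the monotonicity that \cite[Lemma 3.1]{bar} establishes for the solutions of (\ref{pde}) fails for the true density.

\begin{corollary}\label{csiszar}
For a regular cluster and small $\delta$,
\[
\chi^2(\delta^{2r\pm1})\asymp\delta^{-2},\qquad \chi^2(\delta^{2r})\asymp\delta^{-4},\qquad r=1,\dots,\ell-1 .
\]
If $\ell=p\ge3$, the Kullback--Leibler distance $I(\sigma)=\int f_\sigma\log(f_\sigma/f_\infty)\,dm$ also increases by an unbounded amount: as $\delta\to0$,
\[
I(\delta^{n-1})\le2\log(1/\delta)+C,\qquad I(\delta^{n-2})\ge\big(4-4/p-o(1)\big)\log(1/\delta).
\]
\end{corollary}

\begin{proof}
The first statement follows from Corollary \ref{height} and Theorem \ref{cluster}(i). The upper bound for $I$ follows from $I\le\log\Lambda+C$. For the lower bound take $r=p-1$ and let $B$ be the union of the discs $D(g_i,\delta^2\log(1/\delta))$, which are disjoint for small $\delta$. Then $q=\int_Bf_\sigma\,dm\ge1-1/p-o(1)$ and $q_\infty=\int_Bf_\infty\,dm\le C\delta^4\log^2(1/\delta)$. Jensen's inequality on $B$ and on its complement gives $I\ge q\log(1/q_\infty)-\log2$.
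\end{proof}

Theorem \ref{cluster} also limits what an estimate of $h_n$ can show. At $\sigma=\delta^{2r}$, $r<\ell$, the cluster appears as $r$ peaks of width $\delta^2$ at mutual distances of order $\delta$. Up to constants they are as high and as narrow as the $\ell$ true peaks at $\sigma=\delta^{2\ell}$. Yet the mass within distance $c\delta$ of a true node $\xi_j$ tends to zero, unless $\pi_r(x_j)=0$. An estimator which converges to $h_n$ as the number of replications grows reproduces these false peaks, whatever its kernel and bandwidth.

\section{The diffusion equation}

We begin with the case in which the model can be made exact. For $n=2$ and $\ell=1$, the exponent that appears in \cite{bar} is $\nu(z)=|s_1-zs_0|^2/\jp z^2$.

\begin{proposition}\label{two}
For $n=2$ and $s_0\ne0$, the density $h_2(z,\sigma)$ solves (\ref{pde}) for all $\sigma>0$ with
\[
\beta=\frac1{4\pi\,(2\sigma^2+\|s\|^2-\nu(z))}.
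\]
\end{proposition}

Setting $\sigma=0$ gives back the coefficient $h_2(\cdot,\infty)\,\nu/|\nabla\nu|^2$ of \cite{bar}.

For general $n$ we allow a much wider class of evolutions. A \emph{Markov operator} is a positive linear map $\Phi$ of $L^1(m)$ which preserves integrals. For $M\ge1$ let $\mathcal M(M)$ be the set of Markov operators with $\Phi1\le M$, that is, of those which increase the supremum of a density by at most the factor $M$. If $\Phi f_\infty=f_\infty$, then $\Phi\in\mathcal M(M_0)$ with $M_0=\sup f_\infty/\inf f_\infty\le C$. Thus $\mathcal M(M_0)$ contains the transition operators of every Markov evolution of the form (\ref{pde}), however $\beta$ depends on $z$, $\sigma$ and $s$. Put $\TV(f,g)=\frac12\int|f-g|\,dm$ and
\[
\mathcal E_n(M)=\sup_{s\in\C^n}\ \sup_{0<\sigma_1<\sigma_2}\ \inf_{\Phi\in\mathcal M(M)}\TV(\Phi f_{\sigma_1},f_{\sigma_2}).
\]
The operator may be chosen with knowledge of the signal and of both noise levels.

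\begin{theorem}\label{markov}
(i) Consider a regular cluster, and let $1\le r<\ell$, $\sigma_1=\delta^{2r+1}$, $\sigma_2=\delta^{2r}$. For small $\delta$ and all $\Phi\in\mathcal M(M)$,
\[
\TV(\Phi f_{\sigma_1},f_{\sigma_2})\ge\frac rp-\frac C{\log(1/\delta)}-CM\delta .
\]
(ii) For every even $n$ we have $\mathcal E_n(M)\ge1-2/n$ for all $M\ge1$, and
\[
\lim_{M\to\infty}\mathcal E_n(M)=1-\frac2n .
\]
\end{theorem}

In \cite{bar} each component has its own equation. This freedom does not help.

\begin{corollary}\label{components}
In the setting of Theorem \ref{markov}(i), let $u_1,\dots,u_p$ be probability densities and let $\Phi_1,\dots,\Phi_p$ be Markov operators which fix $f_\infty$. Then
\[
\TV\Big(\frac1p\sum_ju_j,\,f_{\sigma_1}\Big)+\TV\Big(\frac1p\sum_j\Phi_ju_j,\,f_{\sigma_2}\Big)\ge\frac rp-\frac C{\log(1/\delta)} .
\]
\end{corollary}

\begin{proof}
Let $\psi_j=u_j/\sum_iu_i$, with $\psi_j=1/p$ where the sum vanishes. The operator $\Phi u=\sum_j\Phi_j(\psi_ju)$ lies in $\mathcal M(pM_0)$ and maps the first mixture to the second. Markov operators contract $\TV$, so the left side is at least $\TV(\Phi f_{\sigma_1},f_{\sigma_2})$.
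\end{proof}

For $\ell=p$ and $r=p-1$ the right side tends to $1-2/n$. These results concern the diffusion as a description of the condensed density. They do not contradict its use as a smoother, and they make no claim about the numerical examples of \cite{bar}.

\section*{Appendix}

For a nonzero polynomial $a$ of degree at most $p$, let $\alpha_1,\dots,\alpha_p$ be its zeros on the sphere, $p-\deg a$ of them being at infinity. Then
\begin{equation}\label{fact}
\hat a(z):=\frac{|a(z)|}{\jp z^p}=\gamma(a)\prod_{j=1}^p[z,\alpha_j],\qquad \gamma(a)\asymp\|a\| ,
\end{equation}
where the equivalence holds by compactness of the set of products of $p$ linear factors of norm one. Since $H(s)$ has a unit null vector $a_*$, we have $\hat a_*^2\le\kappa_\sigma\le1$. If $a$ is extremal for $J_\sigma(z)$ and $\alpha_1=z$, then
\begin{equation}\label{Wk}
W_\sigma(z)\kappa_\sigma(z)=\jp z^{4-2p}|a'(z)|^2=\gamma(a)^2\prod_{j\ge2}[z,\alpha_j]^2\le C .
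\end{equation}
In the proof of Theorem \ref{main} we replace $s$ by $s/\sigma$, so that $\sigma=1$, and omit the index $\sigma$ from $K,J,\kappa,W,N$.

\subsection*{Proof of Theorem \ref{main}(i)}

Fix $z$ and let $v=(1,z,\dots,z^p)^T$. Let $S$ be the $(p+1)\times p$ matrix of the map $b\mapsto(w-z)b$. Then $\bU_1-z\bU_0=H(\bd)S$, and $\det(S^HS)=\|v\|^2$ by the Cauchy--Binet formula. Let the columns of $Y$ be an orthonormal basis of the range of $S$. Put $A=H(s)Y$ and $G=I+H(s)^HH(s)$. The matrix $[Y,\bar v/\|v\|]$ is unitary and $K(z)=v^TG^{-1}\bar v$, so Cramer's rule gives
\[
\det(I+A^HA)=\det(Y^HGY)=\det G\cdot K(z)/\|v\|^2 .
\]
It follows that
\begin{equation}\label{PK}
|\bP(z)|^2=\det G\cdot K(z)\cdot\frac{|\det(A+H(\bep)Y)|^2}{\det(I+A^HA)} .
\end{equation}
By the singular value decomposition we can choose $Y$ and a unitary matrix $X$ such that $X^TA=\tan\Theta$, where $\Theta=\mathrm{diag}(\theta_i)$ and $0\le\theta_i<\pi/2$. The last factor in (\ref{PK}) is then $|F(\bep)|^2$, with
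\[
F(e)=\det\big(\sin\Theta+\cos\Theta\,[L_e(x_iy_k)]_{i,k}\big),\qquad e\in\C^n .
\]
Here $x_i$ and $y_k$ are the columns of $X$ and $Y$, read as polynomials.

Now let $X$ range over all unitary matrices, $Y$ over all $(p+1)\times p$ matrices with orthonormal columns, and each $\theta_i$ over $[0,\pi/2]$. This gives a compact family of polynomials $F$ of degree at most $p$. None of them is zero. Indeed, let $\mathcal I=\{i:\theta_i<\pi/2\}$. If $\mathcal I$ is empty, then $F=1$. Otherwise the part of $F$ of degree $|\mathcal I|$ is
\[
\Big(\prod_{i\in\mathcal I}\cos\theta_i\Big)\det[L_e(x_iy_k)]_{i,k\in\mathcal I}.
\]
If $L_e$ is the sum of the evaluations at $|\mathcal I|$ points $t_j$, this determinant equals $\det[x_i(t_j)]\det[y_k(t_j)]$. It is nonzero for generic points, because both families of polynomials are linearly independent.

By compactness $|F(e)|\le C(1+\|e\|)^p$, and $|F(e_0)|\ge c$ at some point with $\|e_0\|\le1$. As $\log|F|$ is subharmonic, its mean under the Gaussian law with centre $e_0$ and covariance $2I$ is at least $\log c$. Hence the mean of $|\log|F||$ under this law is at most $C$. The density of $\bep$ is at most $C$ times the density of this law, so $\E|\log|F(\bep)||\le C$.

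By (\ref{fact}) and (\ref{PK}), the variable $\mathbf k=\log(\gamma(\bP)^2/\det G)$, which does not depend on $z$, satisfies
\[
\E\Big|\mathbf k+\sum_j\log[z,\bzet_j]^2-\log\kappa(z)\Big|\le C\qquad\text{for all }z .
\]
We have $\int\log[z,\alpha]^2\,dm(z)=-1$ for every $\alpha$, and so $\hat a_*^2\le\kappa\le1$ gives $\int\log\kappa\,dm=O(1)$. Integration in $z$ yields $\E|\mathbf k|\le C$, and (i) follows.

\subsection*{Proof of Theorem \ref{main}(ii) and of the bounds for $f_\infty$}

We use Rice's formula \cite[Theorem 6.2]{aw}. Let $\mathbf Z$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$, with a nondegenerate law at each point and almost surely without degenerate zeros. Then the intensity of its zeros at $y$ equals the density of $\mathbf Z(y)$ at $0$ times $\E\big[|\det\mathbf Z'(y)|\bigm|\mathbf Z(y)=0\big]$.

We apply this, in charts of $\C\times\mathbb{CP}^{p-1}$, to the field $(z,b)\mapsto(\bU_1-z\bU_0)b$. Its zeros are the eigenpairs, which are nondegenerate when the eigenvalues are simple. Put
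\[
\bA=(\bU_1-z\bU_0)/\jp z,\qquad A=\E\bA,\qquad a_b=(w-z)b/\jp z .
\]
For $\|b\|=1$ we have $\|a_b\|\asymp1$ and $\bA b=H(\bd)a_b$. The map $e\mapsto H(e)a$ is onto for every $a\ne0$, since $a,wa,\dots,w^{p-1}a$ are linearly independent. By compactness, the covariance of $\bA b$ lies between $cI$ and $CI$. Its density $\varphi_b$ at $0$ is therefore at most $Ce^{-c\|Ab\|^2}$. Also, conditionally on $\bA b=0$, the vector $\bep$ is Gaussian with covariance at most $I$ and with a mean of norm at most $C\|Ab\|$.

Complete $b$ to a unitary matrix $[b,Q]$ and use the chart $y\mapsto b+Qy$. The complex Jacobian matrix of the field is $[-\bU_0b,\ \jp z\bA Q]$. Multiply it on the left by $[b,Q]^T$. Since $\bA$ is symmetric, at a zero the first row becomes $(-L_{\bd}(b^2),0,\dots,0)$. Thus
\begin{equation}\label{rice}
h_n(z,1)=\frac{C_p}{\jp z^2}\int\varphi_b\ \E\Big[|L_{\bd}(b^2)|^2\,|\det Q^T\bA Q|^2\Bigm|\bA b=0\Big]\,db ,
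\end{equation}
where $db$ is the uniform probability on the unit sphere of $\C^p$ and $C_p>0$ depends only on $p$.

Suppose that $\bA b=0$. Then $H(s)a_b=-H(\bep)a_b$, so $\|a_b\|_\sigma\le C(1+\|\bep\|)$. As $a_b(z)=0$ and $a_b'(z)=b(z)/\jp z$, we get
\[
|b(z)|^2\le C\jp z^2J(z)(1+\|\bep\|)^2 .
\]
For every $q$ of degree at most $p$ we have $L_{\bd}(qb)=q(z)L_{\bd}(b)$, because $q-q(z)$ is divisible by $w-z$. Use this with $q=b$ and with the polynomial $q=a$ extremal for $K(z)$. Since $|L_{\bd}(ab)|\le\|H(\bd)a\|\le C(1+\|\bep\|)$, we obtain
\[
|L_{\bd}(b^2)|^2=\frac{|b(z)|^2\,|L_{\bd}(ab)|^2}{K(z)}\le C\jp z^2\,\frac{J(z)}{K(z)}\,(1+\|\bep\|)^4 .
\]
If $\lambda_1\ge\dots\ge\lambda_p$ are the singular values of $A$, then $|\det Q^T\bA Q|\le\prod_{i<p}(\lambda_i+C\|\bep\|)$. Insert these bounds in (\ref{rice}) and absorb the powers of $1+\|Ab\|$ in the exponential. The result is
\[
h_n(z,1)\le C\,\frac{J(z)}{K(z)}\,\prod_{i<p}(1+\lambda_i)^2\int e^{-c\|Ab\|^2}db .
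\]
In the basis of right singular vectors, $(b_1,\dots,b_{p-1})$ is uniform in the unit ball of $\C^{p-1}$ and $\|Ab\|^2\ge\sum_{i<p}\lambda_i^2|b_i|^2$. The integral is therefore at most $C\prod_{i<p}(1+\lambda_i)^{-2}$, which proves (ii).

For $s=0$ we have $\kappa\ge c$, so (ii) and (\ref{Wk}) give $f_\infty\le C$. The right side of (\ref{rice}) is continuous in $z$. It is also positive. Indeed, almost every $b$ has $p-1$ distinct zeros different from $z$. If $L_d$ is the sum of the evaluations at $z$ and at these zeros, then $(z,b)$ is a simple eigenpair for the data $d$, and the Jacobian does not vanish there. Hence $f_\infty\ge c$ for $|z|\le1$. Reversing the order of the data shows that $f_\infty(1/z)=f_\infty(z)$.

\subsection*{Proof of Theorem \ref{main}(iii)}

For $0\le t\le1$ put
\[
\hat a(z,t)=\gamma(a)\prod_j\max(t,[z,\alpha_j]),\qquad \kappa(z,t)=\max_{\|a\|_\sigma\le1}\hat a(z,t)^2 .
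\]
For $t>0$, the mean of $\log[\cdot,\alpha]$ over $D(z,t)$ is $\log\max(t,[z,\alpha])+O(1)$. The upper bound, and the lower bound when $[z,\alpha]\ge2t$, follow from the triangle inequality. In the remaining case the mean is at least the mean over $D(\alpha,t)$, which is $\log t-1/2$.

Also $\hat a\le2^p\hat a(z,t)$ on $D(z,t)$. Comparing with the extremal polynomial, we see that both the mean and the maximum of $\log\kappa$ over $D(z,t)$ equal $\log\kappa(z,t)+O(1)$. Averaging (i) over $D(z,t)$ now gives the Jensen formula
\begin{equation}\label{jensen}
2\int_t^1N(z,y)\,\frac{dy}y=-\E\sum_j\log\max(t,[z,\bzet_j])^2=-\log\kappa(z,t)+O(1).
\end{equation}
For $t=0$ this follows from (i) directly.

Let $W(z)\ge t^{-2}$. We may assume that $T\ge4$ and $Tt<1$, since otherwise the claim is trivial. By (\ref{Wk}),
\[
\kappa(z,2t)\ge4t^2W(z)\kappa(z)>\kappa(z).
\]
The polynomial $a$ extremal for $\kappa(z,2t)$ must then have a zero in $D(z,2t)$, for otherwise $\hat a(z,2t)=\hat a(z)$. Consequently $\kappa(z,Tt)\ge(T/2)^2\kappa(z,2t)$. Subtracting (\ref{jensen}) at the radii $2t$ and $Tt$ gives
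\[
2N(z,Tt)\log(T/2)\ge2\log(T/2)-C ,
\]
which is (iii).

\subsection*{Proof of Theorem \ref{speed}}

We have $\|a\|_{\sigma_2}\le\|a\|_{\sigma_1}\le(\sigma_2/\sigma_1)\|a\|_{\sigma_2}$. So both $K_{\sigma_2}/K_{\sigma_1}$ and $J_{\sigma_2}/J_{\sigma_1}$ lie between $1$ and $\sigma_2^2/\sigma_1^2$. With Corollary \ref{height} this gives the two bounds that involve $\sigma_2/\sigma_1$.

Next, $N_{\sigma_1}(z,y)\le p\min(1,\Lambda(\sigma_1)y^2)$. By (\ref{jensen}) with $t=0$ it follows that $\kappa_{\sigma_2}\ge\kappa_{\sigma_1}\ge c\Lambda(\sigma_1)^{-p}$. Then (\ref{Wk}) gives $W_{\sigma_2}\le C\Lambda(\sigma_1)^p$, and (\ref{sp}) is proved.

In the example $s_0=1$, $s_p=\delta^p$, and the other samples vanish. Write $a=\sum_{k<p}u_kw^k+u_p(w^p-\delta^p)$. For $\sigma\le\delta^p$,
\[
\|a\|_\sigma^2\asymp\frac{|u_0|^2}{\sigma^2}+\frac{\delta^{2p}}{\sigma^2}\sum_{0<k<p}|u_k|^2+|u_p|^2 .
\]
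Thus $K_\sigma(0)\asymp\delta^{2p}$, and the polynomial $w$ shows that $J_\sigma(0)\ge c\sigma^2\delta^{-2p}$. This gives the lower bound in (\ref{polygon}). At $\sigma=\delta^{2p-1}$,
\[
K_\sigma(z)\ge c\big(\delta^{2p-2}|z|^2+|z^p-\delta^p|^2\big)\ge c\max(\delta,|z|)^{2p}.
\]
For $|z|\le1$ we also have $J_\sigma(z)\le C\max(\delta,|z|)^{2p-2}$, so $W_\sigma\le C\delta^{-2}$. For $|z|\ge1$ we have $\kappa_\sigma\ge c$, so $W_\sigma\le C$ by (\ref{Wk}). Hence $\Lambda(\delta^{2p-1})\le C\delta^{-2}$, and the upper bound in (\ref{polygon}) follows from (\ref{sp}).

\subsection*{Proof of Theorem \ref{cluster}}

Put $\pi_k=x^{k-\ell}\pi_\ell$ for $\ell<k\le p$, and $\phi_k(w)=\delta^k\pi_k((w-\xi_0)/\delta)$. The $\phi_k$ are monic of degree $k$ with bounded coefficients, so they form a basis of bounded condition number. Moreover $L_s(\phi_i\phi_k)=\delta^{i+k}\mathcal L(\pi_i\pi_k)$ is nonzero exactly when $i=k<\ell$. For $a=\sum u_k\phi_k$ it follows that
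\[
\|H(s)a\|^2\asymp\sum_{i<p}|L_s(\phi_ia)|^2\asymp\sum_{k<\ell}\delta^{4k}|u_k|^2,\qquad
\|a\|_\sigma^2\asymp\sum_{k=0}^p\max(1,\delta^{4k-2\tau})|u_k|^2 .
\]
In the last step we used $\tau\le2\ell$ for the terms with $k\ge\ell$. So $\|\cdot\|_\sigma$ is equivalent to the norm in which the polynomials $\min(1,\delta^{\tau-2k})\phi_k$ are orthonormal. With $z=\xi_0+\delta x$ and $\mu_k=\delta^{|2k-\tau|-\theta}$, this gives
\begin{equation}\label{KJ}
K_\sigma(z)\asymp\delta^{\tau+\theta}\sum_{k=0}^p\mu_k|\pi_k(x)|^2,\qquad
J_\sigma(z)\le C\delta^{\tau+\theta-2}\sum_{k=0}^p\mu_k|\pi_k'(x)|^2 .
\end{equation}
Let $\omega=\delta^{1-\theta}\le1$. Let $r'=r-1$ if $\tau\le2r$, and $r'=r+1$ otherwise. Then $0\le r'\le\ell$ and
\begin{equation}\label{mu}
\mu_r=1,\qquad \mu_{r'}=\omega^2,\qquad \mu_k\le\omega^{2|k-r|}\quad\text{for all }k .
\end{equation}

Fix $X_0\ge1$ such that all zeros of the $\pi_k$ lie in $|x|\le X_0/2$. We bound $W_\sigma$ in three regions.
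\begin{itemize}
\item For $|x|\le X_0$, the first sum in (\ref{KJ}) is at least $c\omega^2$, because $\pi_r$ and $\pi_{r'}$ have no common zero. The second sum is at most $C$. So $W_\sigma\le C(\delta\omega)^{-2}$.
\item For $X_0\le|x|\le X_0/\delta$, the point $z$ stays bounded and $|\pi_k'|\le C|\pi_k|$. So $W_\sigma\le C\delta^{-2}$.
\item For $|x|\ge X_0/\delta$, we have $\kappa_\sigma\ge c\hat\phi_p^2\ge c$. So $W_\sigma\le C$ by (\ref{Wk}).
\end{itemize}
At $z=g_i$ the term $k=r$ vanishes, and $K_\sigma(g_i)\le C\delta^{\tau+\theta}\omega^2$. Since $g_i$ is a simple zero of $\phi_r$, testing with this polynomial gives $J_\sigma(g_i)\ge c\delta^{\tau+\theta-2}$. Hence $W_\sigma(g_i)\ge c(\delta\omega)^{-2}$. As $\delta\omega=\delta^{2-\theta}$, statements (i) and (ii) follow from Corollary \ref{height} and Theorem \ref{main}(iii).

For (iii), note that $\theta<1$, so $\omega\to0$. For $\delta\le t\le1$, the maximum of $\hat\phi_k$ over $D(\xi_0,t)$ is of order $t^k$. By (\ref{KJ}) and (\ref{mu}),
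\[
\kappa_\sigma(\xi_0,t)\asymp\delta^{\tau+\theta}\sum_k\mu_k(t/\delta)^{2k}\asymp\delta^{\tau+\theta}(t/\delta)^{2r}\qquad\text{for }\delta\le t\le\delta/\omega .
\]
Fix $X\ge1$ and subtract (\ref{jensen}) at the radii $X\delta$ and $\delta/\omega$. This gives
\[
N_\sigma(\xi_0,X\delta)\le r+\frac C{\log(1/(X\omega))}=r+o(1).
\]
On the other hand, (ii) with $T=\omega^{-1/2}$ places an expected number $1-o(1)$ of eigenvalues, at least, within distance $o(\delta)$ of each of the $r$ points $g_i$. Together these two bounds prove (iii).

\subsection*{Proof of Proposition \ref{two}}

Let $\xi=s_1/s_0$, $u=[z,\xi]^2$ and $\lambda=\|s\|^2/\sigma^2$, so that $\nu=\|s\|^2u$. By \cite[Lemma 1.3]{bar}, or by (\ref{rice}),
\[
f_\sigma=e^{-\lambda u}\big(1+\lambda(1-u)\big),\qquad f_\infty=1 .
\]
The variable $u$ is uniform on $[0,1]$ under $m$, and $|\nabla u|^2=4u(1-u)/\jp z^4$. For functions of $u$, equation (\ref{pde}) therefore reads
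\[
\frac{\partial f}{\partial(\sigma^2)}=\partial_u\big(4\pi\beta\,u(1-u)\,\partial_uf\big).
\]
We have $\partial_uf_\sigma=-\lambda e^{-\lambda u}(2+\lambda(1-u))$ and $4\pi\beta=\sigma^{-2}(2+\lambda(1-u))^{-1}$. So the expression in parentheses equals $-\lambda\sigma^{-2}u(1-u)e^{-\lambda u}$. This is also the derivative with respect to $\sigma^2$ of $\int_0^uf_\sigma\,du=1-(1-u)e^{-\lambda u}$, as required.

\subsection*{Proof of Theorem \ref{markov}}

\emph{The lower bounds.} Let $B$ be the union of the $r$ discs $D(g_i,\delta^{3/2})$, which are disjoint for small $\delta$. By Theorem \ref{cluster}(ii), $\int_Bf_{\sigma_2}\,dm\ge r/p-C/\log(1/\delta)$. By Theorem \ref{cluster}(i), $\Phi f_{\sigma_1}\le M\Lambda(\sigma_1)\le CM\delta^{-2}$, so $\int_B\Phi f_{\sigma_1}\,dm\le CM\delta$. This proves (i). Taking $\ell=p$, $r=p-1$ and $\delta\to0$ gives $\mathcal E_n(M)\ge1-1/p$ for $p\ge2$. For $p=1$ this bound is trivial.

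\emph{The upper bound.} Fix $s$, $\sigma_1<\sigma_2$ and $0<\varepsilon<1/2$. The constants $C_\varepsilon$ below depend only on $n$ and $\varepsilon$. We first show that, for $\lambda>0$,
\begin{equation}\label{claim}
p\int_{\{f_{\sigma_2}>\lambda\}}f_{\sigma_2}\,dm>p-1+\varepsilon\quad\Longrightarrow\quad\lambda\le C_\varepsilon\Lambda(\sigma_1).
\end{equation}
In words, if all $p$ eigenvalues are localized at the higher noise level, then they were already localized at the lower one.

Let $\Omega=\{f_{\sigma_2}>\lambda\}$. By Theorem \ref{main}(ii) and (iii), there is $\rho=C\lambda^{-1/2}$ such that $N_{\sigma_2}(z,\rho/3)\ge1/2$ for all $z\in\Omega$. Put $c_0=(4p)^{-1/2}$. We may assume that $\rho\le c_0/2$, since otherwise $\lambda\le C$. A maximal $\rho$-separated subset of $\Omega$ has at most $2p$ points, and all of $\Omega$ lies within distance $\rho$ of it.

By the hypothesis in (\ref{claim}), all the eigenvalues at level $\sigma_2$ lie in $\Omega$ with probability at least $\varepsilon$. Hence there are points $\alpha_1,\dots,\alpha_p$, not necessarily distinct, with the following property. With probability at least $\varepsilon(2p)^{-p}$, these eigenvalues can be numbered so that $[\bzet_j,\alpha_j]\le\rho$ for all $j$. Let $V=\{z:\min_j[z,\alpha_j]\ge\rho\}$. On the event just described, $[z,\bzet_j]\le2[z,\alpha_j]$ for $z\in V$. Theorem \ref{main}(i) and Markov's inequality then give the deterministic bound
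\begin{equation}\label{det}
\kappa_{\sigma_2}(z)\le C_\varepsilon\prod_j[z,\alpha_j]^2,\qquad z\in V .
\end{equation}

Now take data $\bd$ at level $\sigma_1$. Almost surely the kernel of $H(\bd)$ is spanned by a unit polynomial $\mathbf a$, whose zeros are the eigenvalues. Since $H(s)\mathbf a=-\sigma_1H(\bep)\mathbf a$,
\[
\|\mathbf a\|_{\sigma_2}\le\|\mathbf a\|_{\sigma_1}\le C(1+\|\bep\|).
\]
So $\|\mathbf a\|_{\sigma_2}\le C$ with probability at least $1/2$. Fix such a realization $a$. Let $q$ have the zeros $\alpha_j$ and $\gamma(q)=1$. By (\ref{det}), the rational function $R=a/q$ satisfies $|R|\le C_\varepsilon$ on $V$.

The discs of radius $c_0$ about the zeros of $a$ and of $q$ have total measure at most $1/2$. Choose a finite point $z$ outside them. Then $|R(z)|\ge c$ by (\ref{fact}). Let $\zeta$ be a zero of $a$ with $t=\min_j[\zeta,\alpha_j]\ge2\rho$. Apply the residue theorem on $V$ to the form $R(y)(z-\zeta)\,dy/((y-z)(y-\zeta))$, whose only possible poles in $V$ are $z$ and $\zeta$. We get
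\[
c\le|R(z)-R(\zeta)|\le\frac1{2\pi}\int_{\partial V}|R(y)|\,\frac{[z,\zeta]}{[y,z][y,\zeta]}\,\frac{|dy|}{\jp y^2}\le C_\varepsilon\frac\rho t ,
\]
because $\partial V$ has spherical length at most $2\pi p\rho$, and $[y,z]\ge c_0/2$, $[y,\zeta]\ge t/2$ on it. Thus $t\le C_\varepsilon\rho$. So, with probability at least $1/2$, all the eigenvalues at level $\sigma_1$ lie in a fixed set of measure at most $C_\varepsilon\rho^2$. This forces $\rho^{-2}\le C_\varepsilon\Lambda(\sigma_1)$ and proves (\ref{claim}).

It remains to construct the operator. By (\ref{claim}), for a suitable $C_\varepsilon$ the restriction of $f_{\sigma_2}$ to $\{f_{\sigma_2}\le C_\varepsilon\Lambda(\sigma_1)\}$ has mass at least $(1-\varepsilon)/p$. Normalizing it gives a probability density $g$ with
\[
g\le C_\varepsilon\Lambda(\sigma_1),\qquad f_{\sigma_2}\ge\frac{1-\varepsilon}p\,g .
\]
By Corollary \ref{height} and Theorem \ref{main}(iii), there is a disc $B$ with $m(B)\le C_\varepsilon/\Lambda(\sigma_1)$ and $\int_Bf_{\sigma_1}\,dm\ge(1-\varepsilon)/p$. Define
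\[
\Phi u=g\int_Bu\,dm+\int_{B^c}u\,dm .
\]
This is a Markov operator with $\Phi1\le C_\varepsilon$. Both $\Phi f_{\sigma_1}$ and $f_{\sigma_2}$ are at least $(1-\varepsilon)g/p$, so their total variation distance is at most $1-(1-\varepsilon)/p$. Hence $\mathcal E_n(M)\le1-(1-\varepsilon)/p$ for all $M\ge C_\varepsilon$. Letting $\varepsilon\to0$ completes the proof of (ii).

\end{document}
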